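# Exposed Faces That No Basis Diagonalizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lewis showed that every exposed face of a closed convex set of matrices defined by eigenvalue constraints is swept out, under its stabilizer, by its diagonal members in a suitable basis. We study how far this extends to the self-adjoint unit balls of symmetrically normed ideals of compact operators. In every such ideal the description holds for all norm-separable exposed faces. For nonseparable faces it can fail completely. For an explicit norm we construct an exposed face $\mathscr F$ such that, in every orthonormal basis, the whole unitary orbit of some point of $\mathscr F$ lies at distance 2 from every diagonal point of $\mathscr F$. A weaker failure occurs in the Dixmier–Macaev ideal with its usual norm. We also remove the separability hypothesis from two theorems of Arazy. An operator is an exposed point of the unit ball exactly when its singular value sequence is, and the same holds for smooth points unless the ideal is the trace class.

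## 1. INTRODUCTION

The probability vectors supported on a set $I$ of indices form an exposed face of the unit ball of $\ell_1$. Write these vectors on the diagonal and conjugate by the unitaries preserving $\ell_2(I)$. The result is the set of density operators on that subspace, an exposed face of the trace norm ball. Lewis [10] proved that in finite dimensions this recipe produces, up to rotation, every exposed face of every closed convex set invariant under orthogonal similarity. Our aim is to find where the recipe stops working.

For a real sequence $x\in c_0$, let $x^*$ be the decreasing rearrangement of $|x|$. A *symmetric sequence space* is a nonzero real Banach space $E\subset c_0$ such that $y\in E$ and $x^*\le y^*$ imply $x\in E$ and $\|x\|\le\|y\|$. The associated ideal $\mathscr C_E$ consists of the compact operators $X$ on complex $\ell_2$ whose singular value sequence $s(X)$ lies in $E$. By a theorem of Kalton and Sukochev [8], $\|X\|=\|s(X)\|$ is a complete norm on it. Let $B_E$ be the unit ball of $E$, and let $\mathscr B_E$ be the unit ball of the self-adjoint part $\mathscr S_E$ of $\mathscr C_E$.

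An *exposed face* of a unit ball is the set, when nonempty, on which a real-linear functional of norm one equals 1. For an exposed face $D$ of $B_E$, write $i\sim_D j$ if interchanging coordinates $i$ and $j$ preserves $D$. Let $\mathscr U_D$ be the group of unitaries that are block-diagonal for this equivalence relation, and define the *lift*
$$\mathscr L(D)=\{U^*(\operatorname{Diag}y)U \mid U\in\mathscr U_D,\ y\in D\}.$$
Lewis's description says that the exposed faces $\mathscr F$ of the matrix set are the rotations of these lifts. In particular, by [10, Theorem 5.1], each $\mathscr F$ has an orthonormal basis in which:

**(A)** every point of $\mathscr F$ is unitarily similar to a diagonal point of $\mathscr F$;

**(B)** no smaller closed face contains all the diagonal points of $\mathscr F$.

Neither property mentions blocks, so one might hope that they survive in any ideal, at least approximately. Our main result (Theorem 5.1) shows that they do not. Consider the norms
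$$\|X\|=\sup_n\frac1{\log(n+1)}\sum_{i=1}^n\big(i^{1/p}-(i-1)^{1/p}\big)s_i(X),\qquad 1\le p<\infty. \tag{1.1}$$
For each $p$ we construct an exposed face for which (B) fails in every basis. The case $p=1$ is the Dixmier–Macaev ideal. For $p>1$, property (A) also fails in every basis, and by the largest possible amount, the diameter of the ball.

The face must be nonseparable, since Lewis's description holds for the separable exposed faces of every ideal (Theorem 3.4). It follows that the description holds for all exposed faces and all equivalent symmetric norms exactly when $E$ is separable (Corollary 6.1).

In finite dimensions, faces of unitarily invariant balls were studied by de Sá [7], and the face correspondence has been extended to wider classes of representations [5, 12]. In infinite dimensions, Arazy [2] related the exposed and smooth points of $\mathscr C_E$ to those of $E$ when $E$ is separable. Czerwińska, Kamińska and Kubiak treated order continuous spaces of measurable operators (see the survey [6]). Those hypotheses ensure that every functional is given by an operator. In Section 4 we prove both results for nonseparable ideals, where to our knowledge they are new.

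The closest relatives of our example are the nondiagonalizable pure states of Akemann and Weaver [1] and Koszmider [9]. From [9] we borrow the device of assigning bases to the branches of a binary tree, and choosing along each branch projections that are spread out in the assigned basis. We add a separation of ranks, which makes the branches visible in the eigenvalues.

## 2. PERMUTATIONS AND SEPARABLE FACES

Let $E_0$ be the closure in $E$ of the finitely supported sequences. It contains $\ell_1$, it contains any sequence dominated in modulus by one of its members, and the tails of its members tend to zero in norm. The equation $E=\ell_1$ always means equality as sets. We write $u\wedge v$ for the coordinatewise minimum, $u\oplus v$ for the interleaved sequence, and $1_A$ for an indicator.

Averaging over infinitely many blocks need not be bounded on $E$. The following lemma is a substitute.

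**LEMMA 2.1 (Mixing).** *Let $I_1,I_2,\dots$ be disjoint finite sets and let $u\in E$. Suppose that $u'$ is majorized by $u$ on each $I_k$ and equals $u$ elsewhere. Suppose also that the sequence $\omega$, equal to $\max_{I_k}u-\min_{I_k}u$ on $I_k$ and zero elsewhere, lies in $E$. Then $u'$ is a norm limit of averages of permutations of $u$ within the sets $I_k$. In particular, $\|u'\|\le\|u\|$.*

*Proof.* Fix an integer $M\ge1$. On one set $I_k$, order the indices so that $u_1\ge\dots\ge u_n$, and write $u'=Tu$ with $T$ doubly stochastic. Consider the nonnegative matrices $S$ with column sums $M$ whose initial row sums $\sum_{j\le l}S_{ij}$ lie between the floor and ceiling of those of $MT$.

These constraints come from two laminar families, so they are totally unimodular [11, Chapter 41]. Since $MT$ satisfies them, so does an integer matrix $S$. Its row and column sums all equal $M$, so it is a sum of $M$ permutation matrices. Summation by parts gives $|Su/M-Tu|\le(u_1-u_n)/M$ in each coordinate. Doing this on every $I_k$ gives an average of $M$ permutations of $u$ within $\|\omega\|/M$ of $u'$. ∎

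For a functional $f$ on $E$ with $\|f\|\le1$, put
$$D_f=\{y\in B_E\mid f(y)=1\},\qquad w_i=f(e_i),\qquad I_0=\{i\mid w_i=0\}.$$
Changing one sign shows that $w_iy_i\ge0$ on $D_f$. A *block system* for $f$ is a partition of the complement of $I_0$ into finite sets, on each of which $w$ is constant. If $w\notin c_0$ then $E=\ell_1$. Hence when $E\ne\ell_1$, the nonzero level sets of $w$ form a block system.

**LEMMA 2.2 (Switching).** *Suppose $D_f$ is separable, $u\in D_f$ and $z\in E$. Let disjoint finite sets $J_k$ cover the support of $z$. Suppose $f(z1_{J_k})=0$ for each $k$, and $u+z1_A\in B_E$ for every union $A$ of the $J_k$. Then $z\in E_0$ and $u+z\in D_f$.*

*Proof.* If $\sum_k z1_{J_k}$ converges in norm, its sum is $z$ and both conclusions follow. Otherwise there are $\epsilon>0$ and disjoint finite unions $A_1,A_2,\dots$ with $\|z1_{A_m}\|\ge\epsilon$. For $M\subset\mathbf N$, let $z_M$ be the restriction of $z$ to $\bigcup_{m\in M}A_m$.

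The set function $M\mapsto-f(z_M)$ is nonnegative, finitely additive, and zero on finite sets. It therefore vanishes on all but countably many members of an uncountable almost disjoint family. The corresponding points $u+z_M$ form an uncountable $\epsilon$-separated subset of $D_f$, a contradiction. ∎

**COROLLARY 2.3.** *Suppose $D_f$ is separable, and fix a block system. Every $y\in D_f$ has the form $m+r$, where $r\in E_0$ and $m$ is constant on blocks and zero on $I_0$.*

*Proof.* The switching lemma, with $z=-y1_{I_0}$ and singletons for the $J_k$, gives $y1_{I_0}\in E_0$. Let $\pi$ reverse the order of the entries of $y$, by size, within each block. The same lemma gives $\pi y-y\in E_0$. Take $m$ to be a median of $y$ on each block. Then $|y-m|\le|\pi y-y|$ off $I_0$. ∎

We shall twice use an elementary bound. If $v\in\mathbf R^n$ has sum zero and all $|v_i|\le\theta$, then
$$\text{the sum of the $j$ largest entries of $v$ is at most }\theta\min(j,n-j).\tag{2.4}$$

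The next result plays the part of the invariant exposing vector of [10, Theorem 2.8]. A bar denotes averaging over each block.

**PROPOSITION 2.5 (Averaging).** *Suppose $f$ is positive, vanishes on sequences supported in $I_0$, and exposes a separable face $D$. Fix a block system. There is $x\in E$, zero on $I_0$ and equal to a positive constant on each block, such that the function*
$$\tau(u)=\lim_{K\to\infty}f\big(\overline{u\wedge Kx}\big)\qquad(0\le u\in E)$$
*has the following properties:*

(i) *$\tau(u)\le\|u\|$;*

(ii) *if $y\in B_E$ is nonnegative off $I_0$, then $\tau(|y|)=1$ if and only if $y\in D$.*

*Proof.* Take a dense sequence $y^k=m^k+r^k$ in $D$, decomposed as in Corollary 2.3. Let $x$ be the sum of $\sum_k2^{-k}|m^k|/(1+\|m^k\|)$ and a summable sequence that is zero on $I_0$ and a positive constant on each block. Scale so that $f(x)\le1$, and write $u_K=u\wedge Kx$. The limit defining $\tau$ is increasing, and the mixing lemma gives (i). Since $\tau$ is monotone and subadditive, it is continuous.

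For the "if" part of (ii), we may therefore take $y=m+r$ to be one of the $y^k$. Put $u=|y|$. For large $K$ we have $|m|\le Kx/2$, and hence $|u_K-m|\le|r|$. Permutations within blocks fix $m$ and preserve $f$ on $E_0$, so the mixing lemma gives $f(\overline{u_K})=f(u_K)$. Off $I_0$ we have $0\le y-u_K\le(r-Kx/2)_+$, and this bound tends to zero in norm there. Thus $\tau(u)=f(y)=1$.

Conversely, suppose $\tau(|y|)=1$. In each block, of size $n$ say, replace the $\lceil n/2\rceil$ smallest entries of $y$ by their mean, and call the result $y'$. At least $\lceil n/2\rceil$ entries of the block are as large as the oscillation of the replaced entries, so the mixing lemma applies. Hence $y'\in B_E$, and the same is true if only some of the blocks are altered. Put $u=|y'|$. Concavity of truncation gives $\tau(u)=1$.

We claim that $f(u_K)\ge f(\overline{u_K})$ for all $K$. Suppose instead that $\eta=f(\overline{u_K}-u_K)>0$. Let $b$ be $u_K$ minus its blockwise minimum, let $A$ be the union of the blocks on which $\bar b\ge\eta x/2$, and put $v=(\bar b-b)1_A$. Off $A$ we have $\bar b-b\le\eta x/2$, so $f(v)\ge\eta/2$. Also $|v|\le Kx$.

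Let $L\ge K$, and consider a block in $A$ of size $n$. At least $\lceil n/2\rceil$ entries of $u_L-\overline{u_L}$ equal its minimum $-\theta$, where $\theta\ge\bar b\ge\eta x/2$. The sum of its $j$ largest entries is therefore $\theta(n-j)$ for $j\ge\lfloor n/2\rfloor$. By concavity in $j$, the sum is at least $\theta j$ for smaller $j$. Hence, by (2.4),
$$\overline{u_L}+\frac{\eta}{2K}\,v$$
is majorized by $u_L$ on every block. By the mixing lemma it lies in $B_E$, so $f(\overline{u_L})\le1-\eta^2/(4K)$ for all $L\ge K$. This contradicts $\tau(u)=1$ and proves the claim.

Now $f(y')\ge f(u_K)\ge f(\overline{u_K})\to1$, so $y'\in D$. The switching lemma, applied to $y'$ and $z=y-y'$, gives $y\in D$. ∎

## 3. SEPARABLE FACES OF OPERATOR BALLS

Let $\mathscr C_0$ be the closure in $\mathscr C_E$ of the finite rank operators. It is separable and contains $\operatorname{Diag}E_0$. A bounded functional $\varphi$ on $\mathscr S_E$ has a *density*, namely the bounded self-adjoint operator $W$ with $\varphi(R)=\operatorname{tr}WR$ for all $R$ of finite rank. The density determines $\varphi$ only on $\mathscr C_0\cap\mathscr S_E$.

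If $W$ is not compact, then $|\langle W\xi_i,\xi_i\rangle|$ is bounded away from zero along some orthonormal sequence, and so $E=\ell_1$.

**LEMMA 3.1 (Alignment).** *If $\|\varphi\|\le1$, $Y\in\mathscr B_E$ and $\varphi(Y)=1$, then $YW=WY\ge0$.*

*Proof.* Let $P$ project onto a unit vector $\xi$, and let $|\zeta|=1$. The real part of $(I+(\zeta-1)P)Y$ lies in $\mathscr B_E$, so $\operatorname{Re}\big[(\zeta-1)\langle YW\xi,\xi\rangle\big]\le0$. As $\zeta$ is arbitrary, $\langle YW\xi,\xi\rangle\ge0$. Thus $YW$ is positive, and in particular self-adjoint. ∎

**LEMMA 3.2.** *Let $f$ expose $D$, and let $G$ be the group of unitaries commuting with $\operatorname{Diag}w$. Then $\mathscr L(D)$ is the set of $G$-conjugates of points of $\operatorname{Diag}D$.*

*Proof.* Each class of $\sim_D$ is a union of level sets of $w$. If $i\sim_Dj$ and $w_i\ne w_j$, then $y_i=y_j$ for all $y\in D$. So on a class containing two level sets, every $y\in D$ is constant, and enlarging $G$ to $\mathscr U_D$ adds no conjugates. ∎

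**THEOREM 3.3 (Lifting).** *If $D$ is a separable exposed face of $B_E$, then $\mathscr L(D)$ is a separable exposed face of $\mathscr B_E$.*

*Proof.* Let $f$ expose $D$, put $W=\operatorname{Diag}w$, and let $G$ be as above. Let $\mathscr A$ be the space of operators in $\mathscr S_E$ commuting with $W$. Each $Y\in\mathscr A$ has the form $U^*(\operatorname{Diag}y)U$ with $U\in G$. We first construct a functional $\varphi$ on $\mathscr A$ such that:

(a) $\|\varphi\|\le1$, and $\varphi(R)=\operatorname{tr}WR$ for $R\in\mathscr A$ of finite rank;

(b) if $y\in B_E$ and all $w_iy_i\ge0$, then $\varphi(Y)=1$ exactly when $y\in D$.

If $E=\ell_1$, take $\varphi(Y)=\operatorname{tr}WY=f(y)$. Otherwise use the nonzero level sets of $w$ as a block system. Changing the sign of whole blocks is an isometry of $\mathscr A$, so in this construction we may assume $w\ge0$, keeping the same blocks.

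Put $g(u)=f^+(u-u1_{I_0})$, where $f^+$ is the positive part of $f$. The functionals $f$ and $2g-f$ have the same modulus, and hence the same norm. Thus $\|g\|\le1$ and $D_g\subset D$. For $y\in D$, Corollary 2.3 gives $f(y1_{I_0})=0$, so $g(y)\ge f(y)=1$. Hence $g$ exposes $D$. Since $g(e_i)=w_i$, we may replace $f$ by $g$ and apply Proposition 2.5.

For positive $Y\in\mathscr A$ define $\varphi(Y)=\tau(y)$. Positive semidefinite matrices $S,T$ and a scalar $c>0$ satisfy
$$\operatorname{tr}\min(S+T,c)\le\operatorname{tr}\min(S,c)+\operatorname{tr}\min(T,c)\le\operatorname{tr}\min(S+T,2c).$$
The first inequality is Rotfel'd's trace inequality for concave functions [3, Section IV.2]. The second follows from Weyl's monotonicity principle, since $\min(S,c)+\min(T,c)$ lies below both $S+T$ and $2cI$. Applying these inequalities on each block shows that $\varphi$ is additive. It is also positively homogeneous, so it extends linearly to $\mathscr A$, with $|\varphi(Y)|\le\varphi(|Y|)\le\|Y\|$. For $Y$ of finite rank the truncation is eventually inactive on every block, which gives (a). Proposition 2.5(ii) gives (b).

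The extensions of $\varphi$ to $\mathscr S_E$ of norm at most one form a nonempty, convex, weak\* compact set. The unitaries that are scalar on each eigenspace of $W$ form an abelian group acting on this set. By the Markov–Kakutani theorem some extension is invariant. Its density is block-diagonal, and so equals $W$ by (a). By the alignment lemma, (b) and Lemma 3.2, this extension exposes $\mathscr L(D)$.

Finally, $\mathscr L(D)\subset\operatorname{Diag}D+\mathscr C_0$. This follows from Corollary 2.3, and is trivial when $E=\ell_1$. Hence $\mathscr L(D)$ is separable. ∎

**THEOREM 3.4 (Separable faces).** *For any symmetric sequence space $E$, the following properties of a set $\mathscr F\subset\mathscr B_E$ are equivalent:*

(i) *$\mathscr F$ is a norm-separable exposed face of $\mathscr B_E$;*

(ii) *$\mathscr F=V^*\mathscr L(D)V$ for a unitary $V$ and a separable exposed face $D$ of $B_E$.*

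*Such a face satisfies (A) and (B) in the corresponding basis.*

*Proof.* (ii) ⇒ (i) is Theorem 3.3.

(i) ⇒ (ii): Let $\varphi$ expose $\mathscr F$, with density $W$, and let $H_c$ be the orthogonal complement of the eigenvectors of $W$. Then $H_c=0$ unless $E=\ell_1$. After a rotation, the standard basis consists of eigenvectors of $W$ together with a basis of $H_c$. Put $f=\varphi\circ\operatorname{Diag}$ and $D=D_f$. Let $G'$ be the group of unitaries that commute with $W$ and fix $H_c$ pointwise.

Let $Y\in\mathscr F$. It commutes with $W$, and its nonzero eigenspaces are finite-dimensional, so it vanishes on $H_c$. Thus $Y=U^*(\operatorname{Diag}y)U$ with $U\in G'$. We can write $Y=M+R$, where $M$ commutes with $G'$ and $R\in\mathscr C_0$. If $E=\ell_1$, take $M=0$. Otherwise apply Corollary 2.3 to the functional $\varphi(U^*\operatorname{Diag}(\cdot)U)$, whose face embeds isometrically in $\mathscr F$.

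Since $\varphi$ is $G'$-invariant on $\mathscr C_0\cap\mathscr S_E$, it is constant on the $G'$-orbit of $Y$. Hence $D$ is a separable exposed face, and $\mathscr F$ consists of the $G'$-conjugates of $\operatorname{Diag}D$. If a level set of $w$ contains an index belonging to $H_c$, transpositions show that every $y\in D$ vanishes on that level set. So we may replace $G'$ by the group $G$ of Lemma 3.2, and $\mathscr F=\mathscr L(D)$.

Property (A) is immediate. For (B), take a dense sequence $(Y_k)$ in $\mathscr F$. Any closed face containing $\sum_k2^{-k}Y_k$ contains $\mathscr F$, and this point is diagonalized by a unitary that preserves $\mathscr F$. ∎

## 4. EXPOSED POINTS AND SMOOTH POINTS

In this section we use the whole ideal $\mathscr C_E$, regarded as a real Banach space. An operator $X$ with $s(X)=x$ can be written $U(\operatorname{Diag}x)V^*$ with isometries $U$ and $V$. The map $y\mapsto U(\operatorname{Diag}y)V^*$ is an isometric embedding, so exposedness and smoothness pass from $X$ to $x$. It remains to prove the converses.

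**COROLLARY 4.1 (Exposed points).** *For any symmetric sequence space $E$, an operator $X$ is an exposed point of the unit ball of $\mathscr C_E$ if and only if $s(X)$ is an exposed point of $B_E$.*

*Proof.* Suppose $x=s(X)$ is exposed. By Theorem 3.3, some $\varphi$ exposes $\operatorname{Diag}x$ in $\mathscr B_E$. We show that $Y\mapsto\varphi(\operatorname{Re}U^*YV)$ exposes $X$. Suppose it equals 1 at $Y$, where $\|Y\|\le1$. Then $\operatorname{Re}U^*YV=\operatorname{Diag}x$, so $s(Y)\ge x$ by the minimax principle. Strict inequality in coordinate $j$ would put $x\pm\epsilon e_j$ in $B_E$ for some $\epsilon>0$. Hence $s(Y)=x$.

With $u_i=Ue_i$ and $v_i=Ve_i$, we have $\operatorname{Re}\langle Yv_i,u_i\rangle=x_i$. Since $x_1$ is the operator norm of $Y$, this forces $Yv_1=x_1u_1$ and $Y^*u_1=x_1v_1$. Subtracting $x_1u_1v_1^*$ and repeating gives $Y=X$. ∎

A unit vector is *smooth* if it has only one norming functional, or equivalently if the norm is Gateaux differentiable there.

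**LEMMA 4.2.** *If $E\ne\ell_1$ and $x=x^*$ is smooth, then $x\oplus0$ is smooth.*

*Proof.* We may assume that all $x_i>0$, since otherwise $x\oplus0$ is a permutation of $x$. Let $u\oplus v\mapsto g(u)+h(v)$ be norming at $x\oplus0$. We must show that $h=0$. Moving $x_i$ to the $j$th new coordinate, with either sign, gives $|h(e_j)|\le g(e_i)$. Since $g(e_i)\to0$, the functional $h$ vanishes on $E_0$.

Choose $n_1<n_2<\cdots$ with $\sum_jx_{n_j}<\infty$, and put $Tu=(u_{n_j})_j$. Let $g_m(u)$ be the value of $g$ after the coordinates $n_j$ with $j\ge m$ are set to zero. The functionals $g_m\pm hT$ have norm at most one, and their values at $x$ tend to 1. If $\tilde g$ is a weak\* cluster point of $(g_m)$, then both $\tilde g\pm hT$ are norming at $x$. Thus $hT=0$, and $T$ is onto. ∎

**THEOREM 4.3 (Smooth points).** *If $E\ne\ell_1$, then $X$ is a smooth point of $\mathscr C_E$ if and only if $s(X)$ is a smooth point of $E$.*

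*Proof.* It suffices to prove that $X\oplus0$ is smooth. By Lemma 4.2 we may therefore assume that $X=\operatorname{Diag}x$, where $x\ge0$ is smooth and has infinitely many zeros. For $y\in E$, the function $t\mapsto\|x\oplus ty\|$ is then even and differentiable at zero, so
$$\|x\oplus ty\|=1+o(t).\tag{4.4}$$
The Bhatia–Kittaneh inequality $2s_j(S^*T)\le s_j(SS^*+TT^*)$ for compact operators [4] gives
$$2\|S^*T\|\le\|S^*S\|+\|T^*T\|.\tag{4.5}$$
Let $\varphi_1$ and $\varphi_2$ be norming at $X$.

*Step 1: $\varphi_1$ and $\varphi_2$ agree on $X^{1/2}AX^{1/2}$ for all bounded $A$.* We work on the closure of the range of $X$. Write $\varphi_k=\operatorname{Re}\Phi_k$ with $\Phi_k$ complex-linear. By (4.5), the unital functional $\rho_k(A)=\Phi_k(X^{1/2}AX^{1/2})$ has norm one, so it is a state. Averaging $\Phi_k$ with its adjoint leaves $\rho_k$ unchanged, so in this step we may take $\Phi_k$ Hermitian. The functional $K\mapsto\Phi_k(XK)$ is also a state, and it follows that
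$$\Phi_k(XK-KX)=0\quad\text{for all bounded }K.\tag{4.6}$$

Fix a self-adjoint contraction $A$, a number $\eta>0$ and an integer $N\geq 2$. Divide $\mathbf R/\eta\mathbf Z$ into $N$ equal half-open arcs. For one of these arcs, the coordinate projection $Z$ onto the indices with $\log x_i$ in the arc satisfies $\rho_1(Z)+\rho_2(Z)\le2/N$. Put $A'=(I-Z)A(I-Z)$. The Cauchy–Schwarz inequality gives $|\rho_k(A-A')|\le2\sqrt{2/N}$.

Cut the real line at the left endpoints of the translates of this arc. This groups the indices, according to $\log x_i$, into finite *windows*. Let $A_0$ be the block-diagonal part of $A'$ for these windows. The nonzero entries of $A'-A_0$ all have $|\log x_i-\log x_j|\ge\eta/N$.

Choose a Schwartz function $h$ with $h(t)=1/(2\sinh(t/2))$ for $|t|\ge\eta/N$. By Fourier inversion, the entries $h(\log x_i-\log x_j)(A'-A_0)_{ij}$ define a bounded operator $K$. It satisfies $XK-KX=X^{1/2}(A'-A_0)X^{1/2}$, so $\rho_k(A')=\rho_k(A_0)$ by (4.6).

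Write $A_0$ as a scalar on each window plus an operator $A_1$ with trace zero on each window. The two states agree on the first summand, because $x$ is smooth. Let $a$ list the eigenvalues of $A_1$, window by window, so that $|a|\le2$. Choose $x'$ constant on windows with $x\le x'\le e^\eta x$.

Let $\sigma$ be the sequence of signs that alternates as the positive entries of $x$ decrease. Let $\sigma'$ and $\sigma''$ be its decreasing and increasing rearrangements within windows. On each window, $\sigma'-\sigma''$ has equally many entries $2$ and $-2$, and at most one zero. By (2.4) it majorizes $a$. For $0<t<1/2$, monotonicity of the norm and the mixing lemma give
$$
\begin{aligned}
1+t\rho_k(A_1)&\le\|(I+tA_1)^{1/2}X(I+tA_1)^{1/2}\|\le\|x'(1+ta)\|\\
&\le\|x'(1+t\sigma'-t\sigma'')\|\le e^\eta\beta(t),
\end{aligned}
$$
where $\beta(t)=\tfrac12\big(\|x(1+2t\sigma)\|+\|x(1-2t\sigma)\|\big)=1+o(t)$. The same bound holds for $-A_1$. Hence
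$$|\rho_1(A)-\rho_2(A)|\le4\sqrt{2/N}+2\big(e^\eta\beta(t)-1\big)/t.$$
Let $N\to\infty$, then $\eta\to0$, then $t\to0$.

*Step 2: general directions.* Let $\Delta$ be the one-sided directional derivative of the norm at $X$, so that $\varphi_k\le\Delta\le\|\cdot\|$. Apply (4.5) to the columns $(X^{1/2},\pm\sqrt{t/\epsilon}\,S)$ and $(X^{1/2},\sqrt{t\epsilon}\,T)$, and let $t\to0$. Whenever $S^*S,T^*T\in\mathscr C_E$, we obtain
$$2|\varphi_k(S^*T)|\le\epsilon^{-1}\Delta(S^*S)+\epsilon\Delta(T^*T)\qquad(\epsilon>0).\tag{4.7}$$

Let $Y=\sum_jy_ju_jv_j^*$ be a Schmidt expansion of an element of $\mathscr C_E$. Then $Y=S^*T$, where $S=\sum_j\sqrt{y_j}\,e_ju_j^*$ and $T=\sum_j\sqrt{y_j}\,e_jv_j^*$. For $m\in\mathbf Z$ let $\Pi_m$ project onto the coordinates with $4^{-m-1}<y_j\le4^{-m}$. Given $\delta>0$, let $P_m$ be the spectral projection of $X$ for $(\delta^24^{-m},\infty)$. Put
$$S_1=\sum_m\Pi_mSP_m,\qquad S_2=\sum_m\Pi_mS(I-P_m),$$
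and define $T_1$ and $T_2$ in the same way.

The $m$th terms have operator norm at most $2^{-m}$. If $j$ belongs to $\Pi_m$, the earlier terms have total rank less than $j$. Summing geometric series therefore gives
$$s_j(S_1),\ s_j(S_2)\le4\sqrt{y_j},\qquad s_j(S_2X^{1/2})\le6\delta y_j .$$
Also $S_1^*S_1\le\sum_m4^{-m}P_m\le\frac43\delta^{-2}X$, so $S_1$ is a bounded operator times $X^{1/2}$. The same statements hold for $T$. By Step 1, $\varphi_1$ and $\varphi_2$ agree on $S_1^*T_1$.

For the column $R=(X^{1/2},\sqrt t\,S_2)$ we have
$$1+t\Delta(S_2^*S_2)\le\|R^*R\|=\|RR^*\|\le\|x\oplus16ty\|+12\delta\sqrt t\,\|y\|.$$
By (4.4), $\limsup_{\delta\to0}\Delta(S_2^*S_2)\le0$, and likewise for $T_2$. Now apply (4.7) to the last two terms of $Y=S_1^*T_1+S_2^*T+S_1^*T_2$, putting the factor $\epsilon^{-1}$ on $S_2$ and on $T_2$. Letting $\delta\to0$ gives $|\varphi_1(Y)-\varphi_2(Y)|\le17\epsilon\|y\|$ for every $\epsilon>0$. ∎

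## 5. A FACE THAT NO BASIS DIAGONALIZES

We come to the main result. Fix $1\le p<\infty$, and let $E$ be the symmetric sequence space defined by (1.1). Write $\Lambda_n(X)$ for the sum in (1.1). It is a nonnegative combination of Ky Fan norms, and $\Lambda_n(Q)=\min(n,r)^{1/p}$ for a projection $Q$ of rank $r$.

**THEOREM 5.1 (Nondiagonalizable face).** *For the norm (1.1), the ball $\mathscr B_E$ has an exposed face $\mathscr F$ with the following property. For every orthonormal basis there is a point $Y\in\mathscr F$ such that:*

(i) *the diagonal points of $\mathscr F$ all lie in an exposed face $\mathscr F'\subset\mathscr F$ at distance 2 from $Y$;*

(ii) *if $p>1$, every unitary conjugate of $Y$ is at distance 2 from $\mathscr F'$;*

(iii) *if $p>1$, then $\mathscr F'$ lies in a two-sided operator ideal, closed in $\mathscr C_E$, at distance 1 from $Y$.*

By (iii), even the closed linear span of all unitary conjugates of the diagonal points fails to contain $\mathscr F$.

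*Proof.* **The ranks.** Put $l_0=2$. For $k\ge1$, choose an integer $t_k$ with
$$t_k\ge l_{k-1},\qquad t_k\ge(k+1)^{2^k},\qquad k\,t_k^{-1/p}\log t_k\le2^{-k-1},$$
and set
$$l_k=t_k^k,\qquad n_k=t_k^{k+2},\qquad L_k=\log(n_k+1),\qquad a_k=\log(l_k/l_{k-1}).$$
Then $(k-1)\log t_k\le a_k\le k\log t_k$, so $a_k/L_k\to1$. Number the binary words of length $k$ by $j=0,\dots,2^k-1$, and give the $j$th word $\sigma$ the rank
$$r_\sigma=t_k^{k+1}(k+1)^j.$$
The ranks of the words of length $k$ sum to at most $n_k$.

**The projections.** Decompose $\ell_2$ into orthogonal infinite-dimensional subspaces $H_\sigma$, one for each nonempty finite word. There are continuum many orthonormal bases, so we may assign a basis $(b_i^\alpha)_i$ to each $\alpha\in\{0,1\}^{\mathbf N}$ in such a way that every basis occurs. Write $\alpha|k$ for the first $k$ letters of $\alpha$.

Let $Z\in\mathscr B_E$ be diagonal in $b^\alpha$, and let $\xi$ be a unit vector with all $|\langle\xi,b_i^\alpha\rangle|\le\delta$. Since $s_N(Z)\le N^{-1/p}\log(N+1)$, we have
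$$|\langle Z\xi,\xi\rangle|\le N\delta^2+N^{-1/p}\log(N+1)\quad\text{for every }N.$$
Every infinite-dimensional subspace contains such vectors for arbitrarily small $\delta$: take the normalized sum of many orthonormal vectors with nearly disjoint supports. Choosing orthonormal vectors of this kind one after another, we obtain a projection $Q_{\alpha,k}$ of rank $r_{\alpha|k}$, with range in $H_{\alpha|k}$, such that
$$|\operatorname{tr}Q_{\alpha,k}Z|\le1\quad\text{for all }Z\in\mathscr B_E\text{ diagonal in }b^\alpha.\tag{5.2}$$

**The functional.** Fix a free ultrafilter $\mathcal U$ on $\mathbf N$. With $r=r_{\alpha|k}$, define
$$\varphi_\alpha(X)=\lim_{k\to\mathcal U}\frac{r^{1/p-1}}{L_k}\operatorname{tr}Q_{\alpha,k}X,\qquad \nu_\alpha(X)=\lim_{k\to\mathcal U}\frac{r^{1/p-1}}{L_k}\sum_{i\le r}s_i(X).$$
Chebyshev's sum inequality gives $r^{1/p-1}\sum_{i\le r}s_i\le\Lambda_r$, so $|\varphi_\alpha|\le\nu_\alpha\le\|\cdot\|$. Each $\nu_\alpha$ is a unitarily invariant seminorm whose kernel is a closed two-sided ideal. We claim that
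$$\sum_\alpha|\varphi_\alpha(X)|\le\|X\|\qquad(p\ge1),\tag{5.3}$$
$$\sum_\alpha\nu_\alpha(X)\le\|X\|\qquad(p>1).\tag{5.4}$$
It suffices to treat finitely many $\alpha$, and their initial words $\alpha|k$ are distinct for large $k$.

If $p=1$, the corresponding projections are orthogonal and have total rank at most $n_k$. Hence $\sum_\alpha|\operatorname{tr}Q_{\alpha,k}X|\le\Lambda_{n_k}(X)$, which gives (5.3).

If $p>1$, both claims follow from the inequality
$$\sum_{|\sigma|=k}r_\sigma^{1/p-1}\sum_{i\le r_\sigma}s_i(X)\le(1+\epsilon_k)\Lambda_{n_k}(X),\tag{5.5}$$
where $\epsilon_k\to0$ does not depend on $X$. Both sides are linear in the decreasing sequence $(s_i(X))_{i\le n_k}$, so it is enough to check (5.5) for a projection of rank $m\le n_k$. Define a real number $j_0$ by $m=t_k^{k+1}(k+1)^{j_0}$, and put $\kappa=\min(1/p,1-1/p)>0$. After division by $m^{1/p}$, the left side becomes
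$$\sum_{|\sigma|=k}\min\Big\{(r_\sigma/m)^{1/p},\ (m/r_\sigma)^{1-1/p}\Big\}\le\sum_{j\in\mathbf Z}(k+1)^{-\kappa|j-j_0|}\le1+\frac{2(k+1)^{-\kappa/2}}{1-(k+1)^{-\kappa}}.$$
This proves (5.5).

By (5.3), $\varphi=\sum_\alpha\varphi_\alpha$ is a real functional of norm at most one on $\mathscr S_E$. Define
$$\mathscr F=\{X\in\mathscr B_E\mid\varphi(X)=1\}.$$

**The points.** Put
$$Y_\alpha=\sum_k a_k\,r_{\alpha|k}^{-1/p}\,Q_{\alpha,k}.$$
The series converges in operator norm, and
$$\Lambda_n(Y_\alpha)\le\sum_ka_k\min\{1,(n/r_{\alpha|k})^{1/p}\}.$$
A term with $l_k>n$ is at most $k\,t_k^{-1/p}\log t_k$, so these terms contribute at most $1/2$ in all. The terms with $l_k\le n$, if there are any, contribute at most $\log(n/2)$ by telescoping. Thus $\Lambda_n(Y_\alpha)\le\log(n+1)$ for every $n$, and $Y_\alpha\in\mathscr B_E$.

Moreover $\varphi_\alpha(Y_\alpha)=\lim a_k/L_k=1$. By (5.3), every other $\varphi_\beta$ vanishes at $Y_\alpha$. So $\mathscr F$ is an exposed face containing every $Y_\alpha$.

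**The conclusions.** Given a basis, choose $\alpha$ so that this basis is $b^\alpha$, and take $Y=Y_\alpha$. By (5.3), the functional $\varphi-\varphi_\alpha$ exposes
$$\mathscr F'=\{Z\in\mathscr F\mid\varphi_\alpha(Z)=0\},$$
which is nonempty because it contains $Y_\beta$ for $\beta\ne\alpha$. By (5.2), $\mathscr F'$ contains every diagonal point of $\mathscr F$. For $Z\in\mathscr F'$, the functional $2\varphi_\alpha-\varphi$ has norm at most one and takes the value 2 at $Y-Z$. This proves (i).

Now let $p>1$. For $Z\in\mathscr F$ we have
$$1=\sum_\beta\varphi_\beta(Z)\le\sum_\beta\nu_\beta(Z)\le1,$$
so $\nu_\beta(Z)=\varphi_\beta(Z)$ for every $\beta$. Hence $\mathscr F'\subset\ker\nu_\alpha$, while $\nu_\alpha(Y)=1$. This proves (iii). Finally, $\nu_\beta(Y)=0$ for $\beta\ne\alpha$. So for $Z\in\mathscr F'$ and any unitary $U$, inequality (5.4) gives
$$\|U^*YU-Z\|\ge\sum_\beta\nu_\beta(U^*YU-Z)=\nu_\alpha(Y)+\sum_{\beta\ne\alpha}\nu_\beta(Z)=2,$$
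which is (ii). ∎

## 6. EXAMPLES

Theorem 5.1 uses particular norms. The exact formula of Theorem 3.4 is easier to break: it fails in every nonseparable ideal after renorming.

**COROLLARY 6.1 (Separable ideals).** *A symmetric sequence space $E$ is separable if and only if, for every equivalent symmetric norm, every exposed face of $\mathscr B_E$ is a rotation of the lift of an exposed face of $B_E$.*

*Proof.* If $z\in E\setminus E_0$, the sequences $z_M$ in the proof of Lemma 2.2 form an uncountable separated set. So a separable $E$ equals $E_0$. In that case $\mathscr C_E=\mathscr C_0$ is separable, and Theorem 3.4 applies.

Otherwise choose $y\in E\setminus E_0$, and put $X=\operatorname{Diag}(y\oplus(-y))$. Let $d$ denote distance to $\mathscr C_0$. The coordinate tails of an element of $\mathscr C_0$ tend to zero in norm, so $d(X)>0$. Scale so that $d(X)=1$. Since $\mathscr C_0$ is an ideal, the norm $\max\{d(\cdot),\|\cdot\|/\|X\|\}$ comes from an equivalent symmetric norm on $E$. By the Hahn–Banach theorem there is a functional $\varphi$ with $|\varphi|\le d$ and $\varphi(X)=1$. It exposes a face $\mathscr F$ of the new ball, invariant under every unitary that differs from $I$ by finite rank.

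Suppose that $\mathscr F$ is a rotation of $\mathscr L(D)$. If $\sim_D$ had more than one class, a nontrivial projection $P$ would commute with all of $\mathscr F$. Take eigenvectors of $X$ in the range and in the kernel of $P$. Rotating the plane they span shows that their eigenvalues are equal. Then $X$ would be scalar, which is impossible. So there is only one class, and $\mathscr F$ is invariant under all unitaries. But $-X$ is unitarily similar to $X$, and $\varphi(-X)=-1$. ∎

**EXAMPLE 6.2 (Trace class).** The exception in Theorem 4.3 is needed. The sequence $x=(2^{-i})_{i\ge1}$ is a smooth point of $\ell_1$. The operator $\operatorname{Diag}x\oplus0$ has singular values $x$, but in the trace norm it is normed by both $I\oplus I$ and $I\oplus(-I)$.

**EXAMPLE 6.3 (Dixmier–Macaev ideal).** Take $p=1$ in (1.1). By Corollary 4.1 and Theorem 4.3, the exposed points and the smooth points of this ideal can be read from their singular values. By Theorem 3.4, its separable exposed faces have Lewis's form. By Theorem 5.1(i), it nevertheless has an exposed face for which (B) fails in every basis. We do not know whether (A) can fail for this norm, since (5.4) is false when $p=1$.
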